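# Bounded Regret for Stochastic Bandits with Adversarial Corruptions and Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms that tolerate an unknown amount of corruption keep returning to bad arms, so their regret grows with the horizon. We show that this can stop when the maximal expected reward is known. Our algorithm has a regret bound independent of the horizon, even if the adversary may also act after seeing the pulled arm. It needs no information about the adversary's budgets. Every term of the bound is necessary, up to a $\log\log K$ factor in one of them.

## 1 Introduction

In the corrupted bandit problem of Lykouris et al. (2018), an adversary tampers with stochastic rewards, and the player does not know how much tampering to expect. An arm that looks bad may then be the best one. The BARBAR algorithm of Gupta, Koren and Talwar (2019) responds by giving bad arms *recourse*: it re-examines every arm in every epoch. Its regret therefore keeps growing long after the adversary has gone quiet.

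Among their special cases, Gupta et al. consider a player who knows the maximal expected reward $\mu^\star$. They use this number to remove a factor of $K$ from the corruption term, an improvement since obtained without it. Their variant still re-examines every arm forever.

A player who knows $\mu^\star$, however, can notice that she is being paid too little, and an adversary who wants to hide this must make up the difference. This suggests a question that does not seem to have been asked: *can recourse come to an end?* That is, can the regret stay bounded over an infinite horizon when the amount and timing of the corruption are unknown?

We show that it can. Moreover, the same number protects the player against an adversary who sees her choice before acting, for whom logarithmic regret with an additive corruption term is otherwise impossible.

### 1.1 The model

There are $K$ arms, with gaps $\Delta_i$ to the best arm $i^\star$. Write
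$$\Delta=\min_{i\ne i^\star}\Delta_i,\qquad H=\sum_{i\ne i^\star}\frac1{\Delta_i}.$$
The adversary may act twice in each round. Before the pull it may *corrupt* the reward vector, as in Gupta et al., at total cost $C$. After the pull it may *attack* the observed reward, at total cost $A$. The player knows $\mu^\star$, but not $C$, $A$, the gaps or the horizon $T$.

When $A=0$, the best known expected regret with an additive corruption term has order $C+H\log T$ (Zimmert and Seldin, 2021). We know of no improvement from knowing $\mu^\star$. When attacks are allowed and there is no side information, any algorithm with logarithmic regret can be driven to linear regret by an attack of logarithmic cost (Liu and Shroff, 2019).

### 1.2 Our results

**Theorem (Theorem 1, informal).** *Given $\mu^\star$, the algorithm ROAR has, for every horizon $T\le\infty$, expected regret*
$$O\Big(C+KA+H\log\log K+\frac{\log(1/\Delta)}{\Delta}\Big).$$

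The factor $\log\log K$ stands for an entropy, which vanishes when the gaps are equal. In that case the bound is $O(C+KA+(K+\log(1/\Delta))/\Delta)$, compared with the previous $O(C+K\log(T)/\Delta)$, which allows no attacks. The exact value of $\mu^\star$ is not needed: an underestimate by at most $\Delta/2$ suffices.

The terms $C$, $KA$ and $H$ are all unavoidable, and the last term separates the two adversaries. Without attacks it improves to $\log\log(1/\Delta)/\Delta$ (Theorem 8). With attacks the logarithm is necessary, even if any polynomial dependence on $A$ is allowed (Theorem 11). We also prove a horizon-free bound that holds with high probability, in terms of the realized $C$ and $A$ (Theorem 9).

### 1.3 Related work

Without side information, regret of order $\log T$ is unavoidable (Lai and Robbins, 1985). Tsallis-INF attains it under corruption (Zimmert and Seldin, 2021), and Hu and Chen (2025) remove the factor $K$ from BARBAR. For attacks with a *known* budget, Wang et al. (2024) obtain $O(KA+H\log T)$ and show that $KA$ is necessary. Their bounds for an unknown budget are polynomial in $T$.

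Bounded regret with known $\mu^\star$ and no adversary goes back to Lai and Robbins (1984). Bubeck et al. (2013) give finite-time bounds when a lower bound on $\Delta$ is also known. Garivier et al. (2019) obtain $O(\sum_{i\ne i^\star}\Delta_i^{-1}\log(e/\Delta_i))$ from $\mu^\star$ alone. Our bound at $C=A=0$ is never of larger order.

The entropy in our bound is the regret analogue of the gap entropy of Chen and Li (2016). That quantity governs best-arm identification (Chen et al., 2017; Aronow et al., 2026; Yao et al., 2026), where stages with geometrically growing budgets are also used.

Several of our tools are borrowed. The regularizer and the self-bounding step come from Audibert and Bubeck (2009) and Zimmert and Seldin (2021). Allenberg et al. (2006) stop playing arms of large estimated loss. Lee et al. (2021) and Wei et al. (2022) alternate between finding a candidate and testing it, although their tests keep exploring. Our alarm is the test of Page (1954), and we view an attack as a vector fixed before the pull, as in Liu et al. (2024).

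## 2 Setup: Stochastic MAB with Corruptions and Attacks

There are $K\ge2$ arms with means $\mu_i$ and gaps $\Delta_i=\mu^\star-\mu_i$. As in Gupta et al., the best arm is unique. The player is given a number
$$\theta\in[\mu^\star-\Delta/2,\ \mu^\star].$$
Round $t$ has four steps:

1. A vector $R^t\in[0,1]^K$ with mean $\mu$ is drawn independently of the past.
2. The adversary sees $R^t$ and chooses $\tilde R^t\in[0,1]^K$.
3. The player picks $i_t$, using her past observations and fresh randomness.
4. The adversary sees $i_t$ and chooses the value $X_t\in[0,1]$ that the player observes.

Let $c_t=\|\tilde R^t-R^t\|_\infty$ and $a_t=|X_t-\tilde R^t_{i_t}|$. The two budgets and the regret are
$$C=\sum_{t\le T}c_t,\qquad A=\sum_{t\le T}a_t,\qquad \mathcal R(T)=\sum_{t\le T}\Delta_{i_t}.$$
The model of Gupta et al. is the case $A=0$.

For $r\ge0$ let $I_r=\{i:2^{-r-1}<\Delta_i\le2^{-r}\}$ and $H_r=\sum_{i\in I_r}1/\Delta_i$. Summing over nonempty groups, define
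$$\Gamma=\sum_r H_r\ln\frac{eH}{H_r}.$$
Then
$$1\le\frac1\Delta\le H\le\Gamma=O\Big(\min\Big\{H\ln\ln(16K),\ \sum_{i\ne i^\star}\frac{\ln\ln(16/\Delta_i)}{\Delta_i}\Big\}\Big).$$
Indeed, $\Gamma/H-1$ is the entropy of the weights $H_r/H$. Gibbs' inequality against the weights $1/((r+1)(r+2))$ gives the second upper bound. For the first, the group $j$ places before the last nonempty one has weight at most $2K2^{-j}$. So $j$ has mean $O(\ln K)$, and a nonnegative integer variable with mean $x$ has entropy at most $1+\ln(1+x)$.

**Remarks.** The adversary is adaptive, so $C$ and $A$ are random. For upper bounds we condition on its coins and take it to be deterministic. The value $X_{t,i}$ that it would show if $i_t=i$ is then determined before the pull.

We may also take $T=\infty$. Silencing the adversary after round $T$ and continuing to play leaves the budgets unchanged and can only increase the regret. We write $\mathbb E_t$ for expectation given everything before round $t$.

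## 3 The ROAR Algorithm

ROAR (*Recourse Only when the Alarm Rings*) keeps an incumbent arm and pulls nothing else while its rewards stay close to $\theta$. When they fall short, it searches for a new incumbent. The search runs Tsallis-INF but eliminates arms, which makes its cost independent of the horizon. It also pulls each surviving arm with probability at least $\gamma$, so that an attack is worth at most $1/\gamma$ times a corruption of the same size.

The *shortfall* of round $t$ is $\theta-X_t$. The algorithm makes two kinds of *calls*, trials and searches, each with an integer threshold $B\ge2$. The *alarm* rings, and ends the call, as soon as some block of consecutive rounds of that call has total shortfall at least $B$.

> **Algorithm 1: ROAR**
>
> **Parameters:** $\theta$, a rate $\gamma\in[0,\frac1{2K}]$, and levels $\varepsilon_m\in(0,\frac18]$.
>
> Start with no incumbent. For epochs $m=1,2,\dots$:
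> 1. Set $B_m=2^m$ and $N_m=\lfloor B_m^2/(8\ln(2/\varepsilon_m))\rfloor$.
> 2. *Trial.* If there is an incumbent, pull it $N_m$ times with threshold $B_m$. Discard it if the alarm rings.
> 3. If there is now no incumbent, run Search$(B_m)$. The arm returned, if any, becomes the incumbent.

Let $\mathcal P(S)$ be the set of distributions on $S$, and put
$$\varphi(p)=\sum_i\sqrt{p_i}-1\ge0,\qquad F_t(p,G)=6\sqrt t\,\varphi(p)-\langle p,G\rangle .$$

> **Algorithm 2: Search$(B)$**
>
> Start with $S=[K]$ and $G=0$. For $t=1,\dots,B^2$:
> 1. Let $p$ maximize $F_t(\cdot,G)$ over $\mathcal P(S)$. Set $q_i=(1-\gamma|S|)p_i+\gamma$ for $i\in S$.
> 2. Pull $i_t\sim q$ and observe $X_t$.
> 3. For $i\in S$, add $g_i=(1-X_t)(\mathbf 1\{i=i_t\}-p_{i_t})/q_{i_t}$ to $G_i$.
> 4. Set $W=\max_{p'\in\mathcal P(S)}F_t(p',G)$. If $W\ge B$ or the alarm rings, stop and return nothing.
> 5. If $G_{i_t}\ge B$, remove $i_t$ from $S$. If one arm remains, stop and return it.
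>
> If the loop ends, return nothing.

In the main result, $\kappa\ge1$ is the absolute constant of Lemma 6, which does not depend on $\gamma$.

**Theorem 1.** *With $\gamma=1/(16\kappa K)$ and $\varepsilon_m=8^{-m}$, ROAR satisfies, for every $T\le\infty$,*
$$\mathbb E[\mathcal R(T)]=O\Big(\mathbb E[C]+K\,\mathbb E[A]+\Gamma+\frac1\Delta\ln\frac e\Delta\Big).$$

The lemmas below hold for every $\gamma\in(0,\frac1{2K}]$, and for $\gamma=0$ when there are no attacks. Define
$$z_t=c_t+a_t/\gamma,\qquad \xi_t=\mu_{i_t}-R^t_{i_t},$$
with $z_t=c_t$ when $\gamma=0$. Since $|X_t-R^t_{i_t}|\le z_t$,
$$\theta-X_t\le\Delta_{i_t}+\xi_t+z_t,\tag{1}$$
$$\theta-X_t\ge\tfrac12\Delta_{i_t}+\xi_t-z_t\qquad\text{if }i_t\ne i^\star.\tag{2}$$

When analyzing one call, we condition on the history before it and number its rounds from $1$. We write $M_t=\xi_1+\dots+\xi_t$, which is a martingale, and let $z$ be the expected sum of $z_t$ over the call. We first record what the alarm guarantees.

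**Lemma 2.** *Let $\tau$ be the last round of a call with threshold $B$. Let $0\le\sigma\le\tau$ be a stopping time after which the call pulls only suboptimal arms. The expected regret of rounds $\sigma+1,\dots,\tau$ is at most $4B\Pr[\sigma<\tau]+2z$.*

*Proof.* The alarm did not ring before round $\tau$, so every block has shortfall less than $B+1\le2B$. Sum (2) over $\sigma<t\le\tau$ and take expectations. The terms $\xi_t$ vanish by optional stopping. ∎

**Lemma 3.** *Suppose that a trial with threshold $B$ and planned length $N$ has $\max_t|M_t|<B/4$ and $\sum_tz_t<B/2$. If the incumbent is $i^\star$, it is kept. If it is suboptimal and $N\Delta\ge4B$, it is discarded. In epoch $m$, the supposition fails with probability at most $\varepsilon_m+2z/B_m$.*

*Proof.* For $i^\star$, (1) shows that every block has shortfall less than $B/2+B/2$. For a suboptimal arm, (2) shows that $N$ rounds would have shortfall more than $2B-B/4-B/2>B$. The last claim follows from (A1) in the appendix and Markov's inequality. ∎

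We turn to the search. Let $S_t,p_t,q_t,g_t$ be the objects used in round $t$, with $p_{t,i}=0$ outside $S_t$. Let $G_t,W_t$ be the values after step 4, with $G_0=0$ and $W_0=0$. Since $q_t\ge p_t/2$,
$$\langle p_t,g_t\rangle=0,\qquad -2\le g_{t,i}\le 2/p_{t,i}.$$
Only the pulled arm can have $g_{t,i}>0$. So whenever round $t$ is played, $W_{t-1}<B$ and $G_{t-1,i}<B$ for all $i\in S_t$.

Averaged over $i_t$, the increment $g_{t,i}$ equals $\sum_jp_{t,j}X_{t,j}-X_{t,i}$. Since $q_{t,j}\ge\gamma$ on $S_t$,
$$\max_{j\in S_t}|X_{t,j}-R^t_j|\le c_t+\frac1\gamma\sum_{j\in S_t}q_{t,j}|X_{t,j}-\tilde R^t_j|,$$
where the sum is absent if there are no attacks. The right side has conditional mean $\mathbb E_t z_t$. Writing $\bar\Delta_t=\sum_jp_{t,j}\Delta_j$, we conclude that
$$\big|\mathbb E_t\,g_{t,i}-(\Delta_i-\bar\Delta_t)\big|\le2\,\mathbb E_t z_t\qquad(i\in S_t).\tag{3}$$

**Lemma 4.** *Let $u_t=\big(6\varphi(p_t)+\sum_{i\in S_t}p_{t,i}^{3/2}g_{t,i}^2\big)/\sqrt t$ and $U_t=\sum_{s\le t}u_s$. In every round $t$ of a search, for all $i\in S_t$:*

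- *(a)* $-G_{t,i}\le W_t\le U_t$;
- *(b)* $\mathbb E_tu_t\le10\sum_{j\ne i^\star}\sqrt{p_{t,j}/t}$;
- *(c)* $g_{t,i}\le6B^2/t$ *if* $t\ge2$.

*Proof.* Write $p=p_t$, $g=g_t$ and $s_i=\sqrt{p_i}$. The maximizer has full support on $S_t$, so for some multiplier $\nu$,
$$3\sqrt t/s_i=G_{t-1,i}+\nu\qquad(i\in S_t).\tag{4}$$

(a) Evaluating $F_t$ at a point mass gives the first inequality. For the second, take $p'\in\mathcal P(S_t)$ and write $\sqrt{p'_i}=s_i+v_i$. By (4) and $\langle p,g\rangle=0$,
$$\begin{aligned}
F_t(p',G_t)-F_t(p,G_{t-1})&=\sum_i\Big(-\frac{3\sqrt t\,v_i^2}{s_i}-(2s_iv_i+v_i^2)g_i\Big)\\
&\le\sum_i\Big(-\frac{\sqrt t\,v_i^2}{s_i}-2s_iv_ig_i\Big)\le\sum_i\frac{s_i^3g_i^2}{\sqrt t}.
\end{aligned}$$
The middle step uses $-g_i\le2\le2\sqrt t/s_i$. Since the active set only shrinks and $\sqrt t-\sqrt{t-1}\le1/\sqrt t$, we also have $F_t(p,G_{t-1})\le W_{t-1}+6\varphi(p)/\sqrt t$. Hence $W_t\le W_{t-1}+u_t$.

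(b) We have
$$\mathbb E_tg_i^2\le2\sum_{j\in S_t}\frac{(\mathbf 1\{i=j\}-p_j)^2}{p_j}=\frac{2(1-p_i)}{p_i}.$$
Now use $\sum_is_i(1-p_i)\le2\sum_{j\ne i^\star}s_j$ and $\varphi(p)\le\sum_{j\ne i^\star}s_j$.

(c) Average (4) with weights $p$. As $3\sqrt t\le6\sqrt{t-1}$ and $t\le B^2$,
$$\nu=3\sqrt t+3\sqrt t\,\varphi(p)-\langle p,G_{t-1}\rangle\le3\sqrt t+W_{t-1}\le4B.$$
So (4) gives $3\sqrt{t/p_i}\le5B$, and $g_i\le2/p_i\le6B^2/t$. ∎

Let $\sigma$ be the first round in which the search ends or $G_{t,i^\star}\ge B$. Let $\mathcal L=\{G_{\sigma,i^\star}\ge B\}$ be the event that the best arm is lost. Let $\tau_i$ be the last round $t\le\sigma$ with $i\in S_t$, and put
$$\rho=\mathbb E\sum_{t\le\sigma}\bar\Delta_t,\qquad D=11B+4z.$$
The next lemma bounds how long each arm survives, and uses this to control both $\rho$ and $\Pr[\mathcal L]$.

**Lemma 5.** *We have $\rho\le2B+2z$, and $\Delta_i\mathbb E[\tau_i]\le D$ for all $i\ne i^\star$. Moreover,*
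$$\rho+B\Pr[\mathcal L]+\mathbb E[U_\sigma]=O\big(\Gamma+H\ln(1+B/H)+z\big).$$

*Proof.* Summing (3) for $i^\star$ gives $\rho\le\mathbb E[-G_{\sigma,i^\star}]+2z$. By Lemma 4(a), $-G_{\sigma,i^\star}\le W_{\sigma-1}+2\le2B$, which proves the first claim. Also, $-G_{\sigma,i^\star}$ is at most $-B$ on $\mathcal L$ and at most $U_\sigma$ elsewhere. Since $U_\sigma\ge0$,
$$\rho+B\Pr[\mathcal L]\le\mathbb E[U_\sigma]+2z.\tag{5}$$

Next suppose that $\tau_i>B$. Then $G_{\tau_i-1,i}<B$, the last increment is at most $6B$ by Lemma 4(c), and $-G_{B,i}\le W_B<B$. So $G_{\tau_i,i}-G_{B,i}\le8B$. The event $\{t\le\tau_i\}$ is determined before round $t$, so we may sum (3) over $B<t\le\tau_i$ to get
$$\Delta_i\,\mathbb E[(\tau_i-B)_+]\le8B+\rho+2z\le10B+4z.$$
This proves the second claim.

It remains to bound $\mathbb E[U_\sigma]$, which we do group by group using Lemma 4(b). Let $t_r=|I_r|4^r$.

*Rounds $t\le t_r$.* By Cauchy–Schwarz, these contribute at most
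$$10\sum_{t\le t_r}\sqrt{|I_r|/t}\le20|I_r|2^r\le20H_r.$$

*Rounds $t>t_r$.* For $i\in I_r$ and $t\le\tau_i$, use
$$10\sqrt{p_{t,i}/t}\le\frac{\Delta_ip_{t,i}}2+\frac{50}{\Delta_it}.$$
By Jensen's inequality and $\Delta_it_r\ge H_r/4$,
$$\mathbb E\sum_{t_r<t\le\tau_i}\frac1t\le\ln\Big(1+\frac{\mathbb E[\tau_i]}{t_r}\Big)\le\ln\Big(1+\frac{4D}{H_r}\Big).$$

Adding the two ranges over all groups,
$$\mathbb E[U_\sigma]\le\frac\rho2+20H+50\sum_rH_r\ln\Big(1+\frac{4D}{H_r}\Big).$$
Finally, $1+4D/H_r\le44\,(H/H_r)(1+B/H)(1+z/H)$, so
$$\mathbb E[U_\sigma]\le\rho/2+O\big(\Gamma+H\ln(1+B/H)+z\big).$$
Substituting into (5) bounds $\rho/2+B\Pr[\mathcal L]$, and hence also $\mathbb E[U_\sigma]$. ∎

We can now state the guarantee of the search. Let
$$\Psi(B)=\Gamma+H\ln(1+B/H)+\gamma KB.$$

**Lemma 6.** *There is an absolute constant $\kappa\ge1$ such that Search$(B)$ has expected regret at most $\kappa(\min\{B,\Psi(B)\}+z)$, and fails to return $i^\star$ with probability at most $\kappa(\Psi(B)+z)/B$.*

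*Proof.* Since $q_{t,i}\le p_{t,i}+\gamma$, the expected regret $\rho'$ up to round $\sigma$ satisfies
$$\rho'\le\rho+\gamma\sum_{i\ne i^\star}\Delta_i\mathbb E[\tau_i]\le\rho+\gamma KD.$$
The search continues past $\sigma$ only on $\mathcal L$, and then without $i^\star$. By Lemma 2, the remaining rounds cost at most $4B\Pr[\mathcal L]+2z$. Lemma 5 and $\gamma K\le1/2$ bound the total by both $O(B+z)$ and $O(\Psi(B)+z)$.

The second claim is trivial if $B<H$, so let $B\ge H$. Some suboptimal arm is active in round $\sigma$, whence
$$\mathbb E[\sigma]\le\sum_{i\ne i^\star}\mathbb E[\tau_i]\le HD\le B(11H+4z).$$
If $i^\star$ is not returned, one of four events occurs:

- The best arm is lost, which has probability $\Pr[\mathcal L]$.
- $W_\sigma\ge B$, which has probability at most $\mathbb E[U_\sigma]/B$.
- $\sigma=B^2$, which has probability at most $\mathbb E[\sigma]/B^2$.
- The alarm rings in round $\sigma$. By (1), either $\sum_{t\le\sigma}(\Delta_{i_t}+z_t)\ge B/2$ or $\max_{t\le\sigma}|M_t|\ge B/4$. By Markov's inequality and (A2), this has probability at most $2(\rho'+z)/B+4\mathbb E[\sigma]/B^2$.

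Each of these probabilities is $O(\Psi(B)+z)/B$. ∎

The last lemma combines the epochs. Write $\Psi_m=\Psi(B_m)$.

**Lemma 7.** *Suppose that for all $m\ge m_0$,*
$$\kappa\Psi_m\le B_m/8\qquad\text{and}\qquad B_m\ge\frac{40}\Delta\ln\frac2{\varepsilon_m}.\tag{6}$$
*Then the expected regret of ROAR is $O\big(\mathbb E\sum_tz_t+B_{m_0}+\sum_m\varepsilon_m\Psi_m\big)$.*

*Proof.* Let $\zeta_m$ be the expected sum of $z_t$ over epoch $m$. By Lemmas 2 and 6, epoch $m$ costs $O(B_m+\zeta_m)$. This accounts for the epochs $m<m_0$.

Now let $m\ge m_0$, so that $N_m\Delta\ge4B_m$ by (6). Let $b_m$ be the probability that epoch $m$ does not start with incumbent $i^\star$, and put $x_m=B_mb_m$. Let $\pi_m$ be the probability that the epoch runs a search. Lemma 3 gives $\pi_m\le b_m+\varepsilon_m+2\zeta_m/B_m$, so by (6),
$$\kappa\pi_m\Psi_m\le x_m/8+\kappa\varepsilon_m\Psi_m+\zeta_m/4.\tag{7}$$
By Lemmas 2 and 6, the epoch costs at most
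$$4x_m+2\zeta_m+\kappa(\pi_m\Psi_m+\zeta_m)=O(x_m+\varepsilon_m\Psi_m+\zeta_m).$$

The epoch ends without incumbent $i^\star$ only if a suboptimal arm survives its trial or a search fails. By Lemmas 3 and 6,
$$B_mb_{m+1}\le\varepsilon_mx_m+2\zeta_m+\kappa(\pi_m\Psi_m+\zeta_m).$$
Using $\varepsilon_m\le1/8$, (7) and $B_{m+1}=2B_m$, we obtain
$$x_{m+1}\le x_m/2+O(\varepsilon_m\Psi_m+\zeta_m).$$
Therefore $\sum_{m\ge m_0}x_m\le2B_{m_0}+O\big(\sum_m(\varepsilon_m\Psi_m+\zeta_m)\big)$, and the lemma follows. ∎

*Proof of Theorem 1.* We have $\sum_tz_t=C+16\kappa KA$. Since $\kappa\gamma K=1/16$ and $H\le\Gamma$, the first condition of (6) holds once $B_m$ exceeds an absolute multiple of $\Gamma$. The second holds when $2^m/m\ge120/\Delta$. So we may take $B_{m_0}=O(\Gamma+\Delta^{-1}\ln(e/\Delta))$. Finally, $\Psi_m\le\Gamma+2B_m$ gives $\sum_m8^{-m}\Psi_m=O(\Gamma)$. Apply Lemma 7. ∎

## 4 Sharper Bounds in Two Special Cases

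The logarithm in Theorem 1 can be reduced if there are no attacks, or if a fixed failure probability is acceptable.

### 4.1 No attacks

In the original model we can take $\gamma=0$. A needless search then has cost only logarithmic in its threshold, so false alarms may be much more frequent.

**Theorem 8.** *If $A=0$, then ROAR with $\gamma=0$ and $\varepsilon_m=1/(8m^3)$ satisfies, for every $T\le\infty$,*
$$\mathbb E[\mathcal R(T)]=O\Big(\mathbb E[C]+\Gamma+\frac1\Delta\ln\ln\frac{16}\Delta\Big).$$

*Proof.* Now $\Psi_m\le(m+2)\Gamma$, so $\sum_m\varepsilon_m\Psi_m=O(\Gamma)$. The second condition of (6) reads $2^m\ge40\ln(16m^3)/\Delta$. Apply Lemma 7 with $B_{m_0}=O(\Gamma+\Delta^{-1}\ln\ln(16/\Delta))$. ∎

### 4.2 Fixed confidence

Let $\theta=\mu^\star$, $\gamma=1/(16\kappa K)$ and $\delta\in(0,\frac12]$, and set $k_m=\lceil16\ln(10m^2/\delta)\rceil$. We change epoch $m$ in two ways:

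- The trial has threshold $\hat B_m=k_m2^m$ and length $k_m4^m$.
- The search stage makes $k_m$ successive calls of Search$(2^m)$. An arm returned by more than half of them becomes the incumbent.

**Theorem 9.** *For every $T\le\infty$, this variant satisfies, with probability at least $1-\delta$,*
$$\mathcal R(T)=O\Big(C+KA+\Gamma\ln\frac{\ln(e\Gamma)}\delta\Big).$$

*Proof.* Let $m_0$ be the first $m$ with $\kappa\Psi(2^m)\le2^m/8$. This inequality persists for larger $m$, and $8/\Delta\le2^{m_0}=O(\Gamma)$.

Each of the two stages of epoch $m$ lasts at most $k_m4^m$ rounds. By (A1), the partial sums of $\xi_t$ in a stage stay below $\hat B_m/4$ in absolute value, except with probability $2e^{-k_m/8}$.

For $m\ge m_0$, call a search *unlucky* if it does not return $i^\star$ although its sum of $z_t$ is at most $2^m/(16\kappa)$. Consider the adversary that copies the given one but stops just before exceeding this amount. The two agree on every unlucky run. Lemma 6, applied to the stopped adversary, shows that a search is unlucky with conditional probability at most $3/16$. By Azuma's inequality, fewer than $3k_m/8$ searches of the epoch are unlucky, except with probability $e^{-k_m/16}$.

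These exceptions have total probability at most $\sum_m5e^{-k_m/16}\le\delta$. Assume that none occurs, and let $Z_m$ be the sum of $z_t$ in epoch $m$. We have $\Delta_{i_t}\le(\theta-X_t)-\xi_t+z_t$, and the shortfall of a call is less than twice its threshold. So epoch $m$ has regret $O(\hat B_m+Z_m)$.

Call an epoch $m\ge m_0$ *quiet* if $Z_m<\hat B_m/(128\kappa)$. In a quiet epoch the trial decides correctly, by Lemma 3. Also, fewer than $k_m/8$ searches exceed the amount $2^m/(16\kappa)$, so fewer than half fail. Thus a quiet epoch ends with incumbent $i^\star$, and the second of two consecutive quiet epochs has no regret.

Since $2\hat B_{m-1}\le\hat B_m\le4\hat B_{m-1}$, every other epoch $m>m_0$ has regret $O(Z_{m-1}+Z_m)$. The epochs up to $m_0$ contribute $O(\hat B_{m_0}+\sum_{m\le m_0}Z_m)$. Finally, $\hat B_{m_0}=O(\Gamma\ln(\ln(e\Gamma)/\delta))$. ∎

## 5 Discussion

### 5.1 Lower bounds

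Here the arms are independent and Bernoulli, and the adversary may randomize. The first three terms of Theorem 1 are accounted for by familiar symmetry arguments (compare Gupta et al., 2019; Wang et al., 2024; Bubeck et al., 2013). We check that these arguments survive knowledge of $\mu^\star$.

**Proposition 10.** *Let the means lie in $[\frac14,\frac34]$ and let the arms be labelled uniformly at random. The following hold for all $n\le T$, even if the player knows $T$ and the multiset of means.*

- *(a) An adversary with $A=0$ and $\mathbb E[C]=n\Delta$ forces expected regret at least $\mathbb E[C]/2$.*
- *(b) If all positive gaps are equal, an adversary with $C=0$ and $\mathbb E[A]=n\Delta/K$ forces expected regret at least $(K-1)\mathbb E[A]$.*
- *(c) With no adversary and $T\ge8H/\Delta$, the expected regret is at least $H/800$.*

*Proof.* (a) In the first $n$ rounds, turn each reward $1$ of the best arm into $0$ with probability $\Delta/\mu^\star$. The two best arms are then indistinguishable, so $i^\star$ receives at most $n/2$ of these pulls in expectation.

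(b) Make the same change, but only when $i^\star$ is pulled. All arms look alike, so $i^\star$ receives $n/K$ of these pulls in expectation.

(c) Assume that the expected regret is at most $H$. Fix $i\ne i^\star$ and let $l=\lceil1/(200\Delta_i^2)\rceil\le T/2$. Let $E$ be the event that $i$ reaches $l$ pulls and does so before $i^\star$. Define $E'$ with the roles reversed. By Markov's inequality, $i^\star$ is pulled at least $T/2$ times with probability at least $3/4$, so $\Pr[E]+\Pr[E']\ge3/4$.

These events depend on the two arms only through the rewards of their first $l-1$ pulls. Exchanging the two means exchanges $\Pr[E]$ and $\Pr[E']$. By (A3), it changes the law of those rewards by relative entropy at most $12(l-1)\Delta_i^2\le0.06$. Pinsker's inequality gives $|\Pr[E]-\Pr[E']|\le1/4$, so $\Pr[E]\ge1/4$. Arm $i$ thus contributes at least $l\Delta_i/4\ge1/(800\Delta_i)$. ∎

The last term has a different source. A player with bounded regret can only rarely afford to revisit arms that look terrible. She therefore needs overwhelming evidence against a nearly optimal arm before doing so, and a small attack can make her collect it.

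**Theorem 11.** *Suppose that an algorithm has expected regret at most $f$, where $f\ge1$, over $T$ rounds of the instance $(\frac12,\frac14,\dots,\frac14)$ with no adversary. Take any instance with $\mu^\star=\frac12$ and $\Delta_1=\Delta$. For every integer $n\ge1$, some adversary with $C=0$ and $A\le n$ forces*
$$\mathbb E[\mathcal R(T)]\ge\min\Big\{\frac{\Delta(T-n)}2,\ \frac1{8\Delta}\ln\frac n{16f}\Big\}.$$

*Proof.* On the first $n$ pulls of arms other than $1$, the adversary shows fresh Bernoulli$(\frac14)$ values. Let $P$ be the resulting law, and $Q$ the law on the first instance. Let $E$ be the event that these $n$ pulls occur by round $T$. Markov's inequality gives $Q(E)\le4f/n$.

If $P(E)\le\frac12$, then arm $1$ is pulled at least $T-n$ times with probability at least $\frac12$, which gives the first bound.

Otherwise, stop the interaction at the $n$th such pull, or at round $T$ if there is none. Until then, the observations under $P$ and $Q$ differ in law only on arm $1$, by relative entropy at most $4\Delta^2$ per pull. Each such pull costs $\Delta$. By the chain rule, data processing and (A3),
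$$4\Delta\,\mathbb E_P[\mathcal R(T)]\ge\mathrm{kl}(P(E),Q(E))\ge\frac12\ln\frac n{4f}-\ln2=\frac12\ln\frac n{16f}.\qquad∎$$

To apply this, fix $K$ and suppose that an algorithm guarantees expected regret at most $O(n^k)+f(\mu)$, for all $T$, whenever $A\le n$. Take $n=\lceil\Delta^{-1/(2k)}\rceil$ and $T$ large. Then $f(\mu)=\Omega(\Delta^{-1}\ln(1/\Delta))$ on the instances of Theorem 11 as $\Delta\to0$. By Theorem 8, corruptions alone do not force this term.

### 5.2 Other kinds of side information

Gupta et al. also consider a player who knows the minimal gap. This cannot replace $\mu^\star$, as the attack of Liu and Shroff (2019) shows. Let $r$ be the expected regret on $(\frac12,\frac12-\Delta)$ with no adversary. On $(\frac12,\frac12+\Delta)$, an attack can imitate the first instance at expected cost $2r$, causing regret $\Delta T-r$. A guarantee $\alpha\,\mathbb E[A]+\beta$ on both instances therefore requires $2(\alpha+1)\beta\ge\Delta T$.

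The same pair shows that our tolerance for error in $\theta$ has the right order. The value $\theta=\frac12$ is exact for the first instance and too small by $\Delta$ for the second.

### 5.3 Open questions

Theorems 1 and 8 use different parameters. Theorem 11 leaves room for a single algorithm whose last term is $\Delta^{-1}\log(A+\log(1/\Delta))$, and we do not know whether one exists. Our search also relies on the best arm being unique, and it would be useful to handle ties at no extra cost. Finally, one can ask whether a known optimal value gives similar protection in linear bandits.

## Appendix A: Standard Inequalities

Given the past and $i_t$, the variable $\xi_t$ is centered and lies in an interval of length one. It therefore has conditional variance at most $1/4$ and conditional moment generating function at most $e^{\lambda^2/8}$. For $x>0$, the maximal Azuma–Hoeffding inequality gives
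$$\Pr\Big[\max_{t\le n}|M_t|\ge x\Big]\le2e^{-2x^2/n}.\tag{A1}$$
For a bounded stopping time $\sigma$, Kolmogorov's maximal inequality gives
$$\Pr\Big[\max_{t\le\sigma}|M_t|\ge x\Big]\le\frac{\mathbb E[\sigma]}{4x^2}.\tag{A2}$$
The relative entropy between Bernoulli laws with means $x$ and $y$ satisfies
$$x\ln\frac1y-\ln2\ \le\ \mathrm{kl}(x,y)\ \le\ \frac{(x-y)^2}{y(1-y)}.\tag{A3}$$
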